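# The Power Cost of Many Known Eavesdroppers: An Exact Large-System Law for Optimized Artificial-Noise-Aided Beamforming

Claude

*Autonomous unpublished manuscript*

*Abstract*—Liao, Chang, Ma and Chi proposed to optimize a transmit beam jointly with the covariance of artificial noise (AN), subject to a signal-to-interference-and-noise ratio (SINR) floor $\gamma_b$ at the intended receiver and a ceiling $\gamma_e$ at each of $M$ known eavesdroppers. We ask how much power this optimal design needs as eavesdroppers multiply. We assume $N$ transmit antennas, independent Rayleigh channels, $\gamma_b>\gamma_e$, and non-colluding single-antenna eavesdroppers with noise power zero or of order $1/N$. Channel knowledge may be exact or have a white uncertainty. As $N\to\infty$ with $M/N\to\beta\in(0,\infty)$, the minimum power converges in probability to the value of an explicit scalar program. The limit is finite at every load, and a positive share of it always goes to AN. For noiseless eavesdroppers and exact channel knowledge, it reduces to a one-variable minimization. In that case, with $\gamma_e=0$ dB, protection costs about 0.9 dB when $M=N$, where beamforming alone is infeasible, and less than 5 dB when $M=100N$. A number of AN streams independent of $N$ comes arbitrarily close to the limit. When $M/N\to\infty$ and $\ln M=o(N)$, the optimal power is proportional to $\ln(M/N)$.

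*Index Terms*—Artificial noise, large-system analysis, physical-layer security, random semidefinite programs, transmit beamforming.

## I. INTRODUCTION

A multi-antenna transmitter that knows its eavesdroppers' channels has two defenses. It can bend its beam away from them, and it can cover the remaining leakage with artificial noise (AN) [2]. Liao, Chang, Ma and Chi [1] combined the two in a quality-of-service (QoS) design. They showed that semidefinite relaxation (SDR) solves it when the intended receiver's channel is known exactly. Li and Ma [3] developed the corresponding secrecy-rate design.

These works compute the optimum for given channels, but they do not predict its value. The simulations in [1, Fig. 2(c), (d)] increase the number of eavesdroppers and show the optimizer turning gradually from steering to jamming. This paper asks for the law behind those curves. *How much power does the best design spend on $M$ eavesdroppers, and how does it divide that power between signal and noise?*

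Related performance analyses concern transmitters of a prescribed form, or a single multi-antenna eavesdropper. Examples are isotropic AN [4], the large-system wiretap scaling laws of [5], regularized channel inversion [6], and linear data and AN precoders [7]. The closest is [8], where a secure regularized zero-forcing precoder is analyzed with a number of eavesdroppers proportional to the number of antennas. To our knowledge, no limit has been derived for the jointly optimized design, and no matching converse over all beams and AN covariances is available.

The difficulty is the matrix variable. Random problems in one vector are well understood through Gardner's calculation [9] and Gaussian comparison [10]. Exact limits for random semidefinite programs are known when the objective is random and the diagonal is fixed [11], [12]. Here the constraints are random, and the jamming level required at each eavesdropper depends on a beam that is itself fitted to all the channels.

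We determine the limit of the minimum power, of its division between signal and AN, and of the distribution of the leakage. The proof constructs one explicit beam and uses it twice, for a feasible design and for a dual certificate. The main step shows that the certificate has no harmful outlying eigenvalue, although its weights depend on the channels. For this we use a density computation of Kac–Rice type. That approach was developed for real-valued empirical risk minimization in [13], [14], and was used to control a Hessian at a data-dependent point in [15]. We give a self-contained complex-valued version.

Section II formulates the problem. Section III states the law, and Section IV derives it. Section V gives extensions, Section VI evaluates the law numerically, and Section VII concludes. The longer proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or operator norm, and $x_+=\max\{x,0\}$. A standard Gaussian matrix has i.i.d. $\mathcal{CN}(0,1)$ entries. Limits of random quantities, including $o(1)$ terms, are in probability, and "w.h.p." means with probability tending to one. Convergence in $W_2$ means weak convergence together with convergence of second moments. The letter $C$ denotes constants independent of $N$. We use Gaussian concentration and the usual bounds on extreme singular values of Gaussian matrices [16] without further comment.

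## II. PROBLEM FORMULATION

### A. Signal Model

Alice has $N$ antennas. She sends a unit-power symbol along a beam $\mathbf w$, together with independent Gaussian AN of covariance $\boldsymbol\Sigma$. Bob and the $M$ non-colluding Eves have one antenna each. Alice knows their correlation matrices

$$\mathbf R_h=\mathbf h\mathbf h^H+\frac{\kappa}{N}\mathbf I,\qquad \mathbf R_{g,m}=\mathbf g_m\mathbf g_m^H+\frac{\kappa}{N}\mathbf I,\tag{1}$$

where $\mathbf h,\mathbf g_1,\dots,\mathbf g_M$ are i.i.d. $\mathcal{CN}(\mathbf 0,\mathbf I/N)$. The case $\kappa=0$ is the instantaneous channel state information (CSI) model of [1]. The case $\kappa>0$ is, up to scaling, its correlation-based model with Gaussian rather than unit-norm means.

Bob's noise power is one. A beam matched to Bob delivers power of order $1/N$ to a typical Eve, so we write each Eve's noise power as $s/N$ with $s\ge0$. The choice $s=0$ gives noiseless Eves.

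### B. The Design Problem

Put $\mathbf a_m=\sqrt N\mathbf g_m^H$, and let $\mathbf A$ be the standard Gaussian matrix with these rows. The power minimization design [1, Formulation 1] is

$$P_N=\min_{\mathbf w,\ \boldsymbol\Sigma\succeq\mathbf 0}\ \|\mathbf w\|^2+\operatorname{Tr}\boldsymbol\Sigma\tag{2a}$$

$$\text{s.t.}\quad \mathbf w^H\mathbf R_h\mathbf w\ge\gamma_b\big(\operatorname{Tr}(\mathbf R_h\boldsymbol\Sigma)+1\big),\tag{2b}$$

$$|\mathbf a_m\mathbf w|^2+\kappa\|\mathbf w\|^2\le\gamma_e\big(\mathbf a_m\boldsymbol\Sigma\mathbf a_m^H+\kappa\operatorname{Tr}\boldsymbol\Sigma+s\big),\quad m=1,\dots,M,\tag{2c}$$

with $P_N=\infty$ if it is infeasible. Its SDR replaces $\mathbf w\mathbf w^H$ by an arbitrary $\mathbf W\succeq\mathbf 0$ and has value $P_N^{\rm sdr}\le P_N$.

Throughout, $\gamma_b>\gamma_e>0$ and $\kappa,s\ge0$ are fixed. Except in Section V-C, we let $N\to\infty$ with $M/N\to\beta\in(0,\infty)$.

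## III. THE LARGE-SYSTEM LAW

### A. A Scalar Design Problem

Let $\xi$ be a Rayleigh variable, $\Pr\{\xi>x\}=e^{-x^2}$. Consider the following program over numbers $p,r\ge0$ and random variables $U,V\ge0$ jointly distributed with $\xi$:

$$\begin{aligned}\mathcal P=\min\ \ &p^2+r^2\\ \text{s.t.}\ \ &\beta\,\mathbb E(U-p\xi)^2\le p^2-\gamma_b,\\ &\beta\,\mathbb E(V-r)^2\le r^2,\\ &U^2+\kappa p^2\le\gamma_e(V^2+\kappa r^2+s)\quad\text{a.s.}\end{aligned}\tag{3}$$

Here $p^2$ and $r^2$ stand for the signal and AN powers. Without shaping, a typical Eve would receive a fading signal amplitude $p\xi$ and a constant AN amplitude $r$, in the units of (2c). Alice moves these amplitudes to $U$ and $V$. Her budget for moving the signal is the power that Bob does not need, and her budget for moving the AN is the whole AN power.

Given $p$ and $r$, the best AN amplitude for a leakage amplitude $u$ is

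$$V(u)=\Big(\max\Big\{r^2,\ \frac{u^2+\kappa p^2}{\gamma_e}-\kappa r^2-s\Big\}\Big)^{1/2}.\tag{4}$$

**Lemma 1:** *The minimum in (3) is finite and attained, and every minimizer has $r>0$. For each minimizer there are $\lambda,\eta>0$ such that, with*

$$\nu(u)=\eta\Big(1-\frac r{V(u)}\Big),\qquad\bar\nu=\beta\,\mathbb E\nu(U),\qquad c=1+\frac{\kappa\bar\nu}{\gamma_e},$$

*the following hold:*

$$\lambda(p\xi-U)=\nu(U)U/\gamma_e\quad\text{a.s.},\tag{5a}$$

$$cp+\lambda\beta\,\mathbb E[\xi(p\xi-U)]=\lambda p,\tag{5b}$$

$$\eta+\eta\beta\,\mathbb E[V(U)-r]/r=1-\kappa\bar\nu,\tag{5c}$$

$$\beta\,\mathbb E(p\xi-U)^2=p^2-\gamma_b,\qquad\beta\,\mathbb E(V(U)-r)^2=r^2,\tag{5d}$$

$$\mathcal P=\lambda\gamma_b-s\bar\nu.\tag{5e}$$

The proof is in Appendix A. We fix one minimizer from now on.

### B. The Limit of the Optimal Design

**Proposition 1 (main result):** *Under the assumptions of Section II, $P_N\to\mathcal P$ and $P_N^{\rm sdr}\to\mathcal P$. Moreover, let $(\mathbf w,\boldsymbol\Sigma)$ be any designs that are feasible for (2) w.h.p. and whose power tends to $\mathcal P$. Then*

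$$\|\mathbf w\|^2\to p^2,\qquad\operatorname{Tr}\boldsymbol\Sigma\to r^2>0,\qquad\mathbf h^H\boldsymbol\Sigma\mathbf h\to0,$$

*and the empirical law of $|\mathbf a_m\mathbf w|$, $m=1,\dots,M$, converges in $W_2$ to the law of $U$.*

Thus no finite load makes the design infeasible in the limit. There is also no threshold load below which AN switches off: it takes a positive share of the power for every $\beta>0$ and every finite $s$. The AN received by Bob vanishes, although (2) does not require this.

### C. A Closed Form for Noiseless Eves

Define $\psi(z)=\mathbb E(\xi-z)_+^2=e^{-z^2}-\sqrt\pi\,z\operatorname{erfc}(z)$.

**Corollary 1:** *If $s=\kappa=0$, then*

$$\frac{\mathcal P}{\gamma_b}=\min_{z\ge0}\ \frac{1+z^2/\gamma_e}{1-\big(\sqrt{\beta\psi(z)}-z\big)_+^2},\tag{6}$$

*where $z$ is restricted to make the denominator positive. At the minimum, $r^2/p^2=z^2/\gamma_e$. Furthermore,*

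$$\mathcal P/\gamma_b=1+\frac{\beta}{1+\gamma_e}+o(\beta)\qquad(\beta\to0),\tag{7}$$

$$\mathcal P/\gamma_b=1+\frac{\ln\beta-2\ln\ln\beta-\ln2}{\gamma_e}+o(1)\qquad(\beta\to\infty).\tag{8}$$

*Proof:* Put $\theta=\sqrt{\gamma_e}\,r$ and $E=(p\xi-\theta)_+$. The last constraint of (3) gives $E\le|p\xi-U|+\sqrt{\gamma_e}\,|V-r|$. By Minkowski's inequality,

$$\sqrt{\beta\,\mathbb EE^2}\le\sqrt{p^2-\gamma_b}+\theta.$$

Conversely, if this inequality holds, then $U=p\xi-(1-t)E$ and $V=r+tE/\sqrt{\gamma_e}$ are feasible for $t=\theta/(\theta+\sqrt{p^2-\gamma_b})$. Setting $z=\theta/p$ and minimizing over $p$ gives (6).

As $\beta\to0$, comparison with $z=0$ shows that the minimizer is $O(\sqrt\beta)$. On that scale the objective is $1+z^2/\gamma_e+(\sqrt\beta-z)_+^2+o(\beta)$, which gives (7).

As $\beta\to\infty$, every admissible $z$ satisfies $\beta\psi(z)<(1+z)^2$. Since $\psi(z)\sim e^{-z^2}/(2z^2)$, this forces $z^2\ge\ln\beta-2\ln\ln\beta-\ln2-o(1)$. The root of $\beta\psi(z)=z^2$ attains this bound and makes the denominator one. ∎

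The choice $z=0$ in (6) is zero forcing, whose power $\gamma_b/(1-\beta)$ diverges at $\beta=1$. By (7), AN divides the initial cost of each Eve by $1+\gamma_e$.

The assumption on the two SINR targets cannot be dropped. If $\gamma_b<\gamma_e$ and $\kappa=0$, then a beam along $\mathbf h$ with $\boldsymbol\Sigma=\mathbf w\mathbf w^H/\gamma_e$ handles any number of Eves at fixed power, whereas (8) diverges.

## IV. DERIVATION OF THE LAW

### A. An Explicit Beam

Set

$$\chi=\frac c\lambda,\qquad\tau=\frac{\sqrt{\gamma_b}}\chi,\qquad y(u)=\frac{\nu(|u|)\,u}{\gamma_ec}\quad(u\in\mathbb C).$$

The function $\nu$ is nonnegative, nondecreasing and at most $\eta$. Where $V(u)>r$, the quantity $u\nu'(u)=\eta ru^2/(\gamma_eV(u)^3)$ is bounded. Hence $y$ is Lipschitz, and it is the gradient of a convex function on $\mathbb C\cong\mathbb R^2$.

With $y$ applied entrywise, the map

$$T_{\mathbf A}(\mathbf w)=\mathbf w+\mathbf A^Hy(\mathbf A\mathbf w)/N$$

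is therefore the Lipschitz gradient of a strongly convex function, and so is a bi-Lipschitz bijection. Define

$$\mathbf w_0=T_{\mathbf A}^{-1}(\tau\mathbf h),\qquad u_m=\mathbf a_m\mathbf w_0,\qquad\mathbf S=\frac1N\sum_m\nu(|u_m|)\,\mathbf a_m^H\mathbf a_m.$$

The defining equation reads

$$(c\mathbf I+\mathbf S/\gamma_e)\,\mathbf w_0=c\tau\mathbf h.\tag{9}$$

So $\mathbf w_0$ is a regularized zero-forcing beam in which each Eve's weight depends on her own leakage. Let $\boldsymbol\Pi$ be the orthogonal projector onto $\mathbf w_0^\perp$.

**Lemma 2:** *We have $\|\mathbf w_0\|\to p$ and $\mathbf h^H\mathbf w_0\to\sqrt{\gamma_b}$. The empirical law of the $|u_m|$ converges in $W_2$ to that of $U$. Moreover,*

$$\|\boldsymbol\Pi\mathbf S\boldsymbol\Pi\|\le1-\kappa\bar\nu+o(1).\tag{10}$$

The proof is in Appendix B.

### B. Achievability

The next lemma prices the AN. Its targets may depend on the channels in any way.

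**Lemma 3:** *Let $\mathbf B$ be an $M\times(N-1)$ standard Gaussian matrix with rows $\mathbf b_m$. Let $V_1,\dots,V_M\ge0$ be random variables, possibly dependent on $\mathbf B$, whose empirical law converges in $W_2$ to that of $V$. If $\beta\,\mathbb E(V-r)_+^2\le r^2$, then*

$$\min\{\operatorname{Tr}\mathbf X:\ \mathbf X\succeq\mathbf 0,\ \mathbf b_m\mathbf X\mathbf b_m^H\ge V_m^2\ \ \forall m\}\le r^2+o(1).$$

The proof is in Appendix C. Apply the lemma to the restriction of $\mathbf A$ to $\mathbf h^\perp$, with $V_m=V(|u_m|)$. Its hypotheses follow from Lemma 2 and (5d). We obtain $\boldsymbol\Sigma_0\succeq\mathbf 0$ with

$$\boldsymbol\Sigma_0\mathbf h=\mathbf 0,\qquad\mathbf a_m\boldsymbol\Sigma_0\mathbf a_m^H\ge V_m^2\ge r^2,\qquad r^2\le\operatorname{Tr}\boldsymbol\Sigma_0\le r^2+o(1),$$

after adding noise on $\mathbf h^\perp$ if the trace was below $r^2$. By (4), uniformly in $m$,

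$$|u_m|^2+\kappa\|\mathbf w_0\|^2\le\gamma_e\big(\mathbf a_m\boldsymbol\Sigma_0\mathbf a_m^H+\kappa\operatorname{Tr}\boldsymbol\Sigma_0+s+o(1)\big).$$

For any fixed $\epsilon>0$, the pair

$$\mathbf w=\sqrt{1+\epsilon}\ \mathbf w_0,\qquad\boldsymbol\Sigma=\Big(1+\epsilon+\frac{\epsilon(s+1)}{r^2}\Big)\boldsymbol\Sigma_0\tag{11}$$

therefore satisfies (2c) w.h.p. It also satisfies (2b) w.h.p., since the two sides tend to $(1+\epsilon)\gamma_b$ and $\gamma_b$. Its power tends to $\mathcal P+O(\epsilon)$. Hence $P_N\le\mathcal P+o(1)$.

### C. Converse

Put $\mathbf H=c\mathbf I+\mathbf S/\gamma_e$ and $\lambda_N=c\tau/(\mathbf h^H\mathbf w_0)$, so that $\lambda_N\to\lambda$. By (9),

$$\mathbf Y:=\mathbf H-\lambda_N\mathbf h\mathbf h^H=\mathbf H-\frac{\mathbf H\mathbf w_0\mathbf w_0^H\mathbf H}{\mathbf w_0^H\mathbf H\mathbf w_0}.$$

Thus $\mathbf 0\preceq\mathbf Y\preceq\mathbf H$ and $\mathbf Y\mathbf w_0=\mathbf 0$. Since $\mathbf Y$ is a rank-one perturbation of $\mathbf H\succeq\mathbf I$, interlacing gives $\mathbf Y\succeq\boldsymbol\Pi$. Also $\mathbf Y=\boldsymbol\Pi\mathbf Y\boldsymbol\Pi\preceq\boldsymbol\Pi\mathbf H\boldsymbol\Pi$, so (10) gives

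$$\gamma_e\|\mathbf Y\|\le\gamma_ec+1-\kappa\bar\nu+o(1)=1+\gamma_e+o(1).\tag{12}$$

Let $(\mathbf W,\boldsymbol\Sigma)$ be feasible for the SDR, with power at most $\mathcal P+1$. The error terms below are uniform over such pairs. Multiply the $m$th Eve constraint by $\nu(|u_m|)/(\gamma_eN)$ and sum over $m$. Since $N^{-1}\sum_m\nu(|u_m|)\to\bar\nu$, we get

$$\operatorname{Tr}\big[(\mathbf Y+\lambda\mathbf h\mathbf h^H-\mathbf I)(\mathbf W-\gamma_e\boldsymbol\Sigma)\big]\le s\bar\nu+o(1).$$

Bound $\gamma_e\operatorname{Tr}(\mathbf Y\boldsymbol\Sigma)$ by (12) and use (5e). This yields

$$\begin{aligned}\operatorname{Tr}\mathbf W+\operatorname{Tr}\boldsymbol\Sigma\ \ge\ \mathcal P&+\operatorname{Tr}(\mathbf Y\mathbf W)+\lambda(\gamma_b-\gamma_e)\,\mathbf h^H\boldsymbol\Sigma\mathbf h\\&+\lambda\big[\mathbf h^H\mathbf W\mathbf h-\gamma_b(1+\mathbf h^H\boldsymbol\Sigma\mathbf h)\big]-o(1).\end{aligned}\tag{13}$$

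The first two terms after $\mathcal P$ are nonnegative. The bracket is at least $-O(1/N)$ by Bob's constraint. Hence $P_N^{\rm sdr}\ge\mathcal P-o(1)$, and both limits in Proposition 1 follow.

If the power tends to $\mathcal P$, all three terms in (13) vanish. Thus $\mathbf h^H\boldsymbol\Sigma\mathbf h\to0$, $\operatorname{Tr}(\boldsymbol\Pi\mathbf W)\to0$ and $\mathbf h^H\mathbf W\mathbf h\to\gamma_b$. For $\mathbf W=\mathbf w\mathbf w^H$, the last two facts and Lemma 2 show that $\|\mathbf w-e^{j\phi}\mathbf w_0\|\to0$ for a suitable phase $\phi$. The remaining claims follow from Lemma 2 and $\|\mathbf A\|=O(\sqrt N)$. This proves Proposition 1. ∎

## V. EXTENSIONS

### A. SINR Maximization

The second formulation of [1] maximizes Bob's SINR subject to (2c) and a power limit $P_{\max}$. Write $\mathcal P(\gamma_b)$ for the value of (3).

**Corollary 2:** *If $P_{\max}=\mathcal P(\gamma)$ for some $\gamma>\gamma_e$, then Bob's maximum SINR converges to $\gamma$.*

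*Proof:* Lowering $\gamma_b$ makes the first constraint of (3) slack at the old minimizer. By (5d), that point is no longer optimal. So $\mathcal P(\cdot)$ is strictly increasing. Apply Proposition 1 to targets just below and just above $\gamma$. ∎

### B. Few AN Streams

General rank reduction [17] guarantees an optimal AN covariance of rank $O(\sqrt M)$ for the SDR. For near-optimality, a bounded rank is enough.

**Proposition 2:** *For every $\delta>0$ there is an integer $K$, independent of $N$, such that w.h.p. (2) has a feasible design with $\operatorname{rank}\boldsymbol\Sigma\le K$, $\boldsymbol\Sigma\mathbf h=\mathbf 0$, and power at most $\mathcal P+\delta$.*

The proof, in Appendix D, combines Gaussian rank reduction as in [18] with one corrective stream.

### C. Many More Eves Than Antennas

**Proposition 3:** *If $M/N\to\infty$ and $\ln M=o(N)$, then*

$$\frac{P_N}{\ln(M/N)}\to\frac{\gamma_b}{\gamma_e(1+\kappa)}.$$

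The proof is in Appendix E. For comparison, take $\kappa=0$ and the baseline [1, (9), (10)], which uses a matched beam and isotropic AN. It must cover the largest of $M$ exponential variables, so its power is asymptotic to $(\gamma_b/\gamma_e)\ln M$. The gain of joint optimization over this baseline is therefore unbounded when $M/N\to\beta$. When $M=N^a$ with $a>1$, the gain tends to $a/(a-1)$.

## VI. NUMERICAL RESULTS

Table I evaluates (6) for $\gamma_e=0$ dB and any $\gamma_b>\gamma_e$. Powers are relative to $\gamma_b$, the limiting power needed without Eves. The entries are rounded values of the formula, not Monte Carlo results, and we have not proved a rate of convergence in $N$.

**TABLE I.** Limiting power for noiseless Eves and instantaneous CSI

| Load $\beta$ | Optimized design | Share spent on AN | Design without AN |
|---|---|---|---|
| 0.5 | 1.15 | 10% | 2 |
| 1 | 1.24 | 16% | infeasible for $M\ge N$ |
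| 10 | 1.88 | 45% | infeasible |
| 100 | 2.99 | 66% | infeasible |

## VII. CONCLUSION

For Rayleigh channels and $\gamma_b>\gamma_e$, the optimal AN-aided QoS design has a deterministic large-system limit, given by the scalar program (3). Steering and jamming act on each Eve through two separate mean-square budgets, and the optimum uses both at every load. Colluding Eves and the multigroup multicast design of [1] are not covered by this analysis.

## APPENDIX

### A. Proof of Lemma 1

*Existence.* The choice $p^2=\gamma_b$, $U=p\xi$, $V=V(U)$ is feasible for large $r$, because $(V-r)^2\le V^2-r^2\le(U^2+\kappa p^2)/\gamma_e$. Along a minimizing sequence, $p$, $r$, $\mathbb EU^2$ and $\mathbb EV^2$ are bounded. A subsequence of $(p,r,\xi,U,V)$ converges in law. The limit is feasible by Fatou's lemma and the closedness of the last constraint.

*Positivity of $r$.* Suppose a minimizer has $r=0$. Then $V=0$ and $U\le u_0:=(\gamma_es-\kappa p^2)^{1/2}$. We may take $U=\min\{p\xi,u_0\}$, and the first constraint forces $p^2>\gamma_b$.

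Fix $L$ with $pL\ge u_0+1$. For small $\epsilon>0$, let $r'^2=\beta e^{-L^2}\epsilon^2$. On $\{\xi\le L\}$, keep $U$ and set $V=r'$. On $\{\xi>L\}$, set $V=r'+\epsilon$ and $U=(u_0^2+\gamma_e\epsilon^2)^{1/2}$. The last two constraints of (3) then hold with $r'$ in place of $r$.

On $\{\xi>L\}$, $U$ has increased by an amount between $\gamma_e\epsilon^2/(2u_0+1)$ and $1$. So $\beta\,\mathbb E(U-p\xi)^2$ has decreased by at least

$$r'^2\,\gamma_e(pL-u_0)/(2u_0+1).$$

Now lower $p^2$ by $2r'^2$. This preserves the last constraint. It costs at most $Cr'^2$ in the first, with $C$ independent of $L$ and of small $\epsilon$. For large $L$ the new point is feasible, and its objective is smaller by $r'^2$. This is a contradiction.

*Multipliers.* Eliminate $V$ through (4), and put

$$F_1=\beta\,\mathbb E(U-p\xi)^2-p^2+\gamma_b,\qquad F_2=\beta\,\mathbb E(V(U)-r)^2-r^2.$$

We may let $U$ range over real $L^2$ variables, since $|U|$ is at least as good as $U$. For $r>0$, the function $(\sqrt{\max\{b,r^2\}}-r)^2$ is continuously differentiable in $(b,r)$. Writing $V=\sqrt{\max\{b,r^2\}}$, its partial derivatives are $1-r/V$ and $-2(V-r)$. So $F_1$ and $F_2$ are Gateaux differentiable in $(p,r,U)$.

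The Fritz John conditions give $(\lambda_0,\lambda,\eta)\ge0$, not all zero, such that $\lambda_0(p^2+r^2)+\lambda F_1+\eta F_2$ is stationary and $\lambda F_1=\eta F_2=0$. Differentiating in $U$, $p$ and $r$ gives (5a), (5b) and (5c), with $\lambda_0$ replacing the constant $1$ in $c$ and on the right of (5c).

If $\lambda_0=0$, then (5c) gives $\eta=0$. Hence $\lambda>0$, (5a) gives $U=p\xi$, and (5b) gives $\lambda p=0$. This is impossible because $p^2\ge\gamma_b$. So we may take $\lambda_0=1$. Then (5c) gives $\eta>0$ and (5b) gives $\lambda>0$, which proves (5d).

Finally, the Lagrangian is homogeneous of degree two in $(p,r,U,\sqrt{\gamma_b},\sqrt s)$. Its derivatives in $\gamma_b$ and $s$ are $\lambda$ and $-\bar\nu$. Euler's identity gives (5e). ∎

### B. Proof of Lemma 2

We begin with two Gaussian estimates. Let $\underline{\mathbf A}$ denote the real $2M\times2N$ representation of $\mathbf A$. For a block-diagonal matrix $\mathbf L$ with $2\times2$ real blocks $\mathbf L_m\succeq\mathbf 0$, put

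$$J_{\mathbf L}(\mathbf A)=\det\big(\mathbf I+\underline{\mathbf A}^T\mathbf L\underline{\mathbf A}/N\big).$$

**Lemma 4:** *For standard Gaussian $\mathbf A$, deterministic $\mathbf L$, and any $t>0$,*

$$\mathbb EJ_{\mathbf L}(\mathbf A)\le C\sqrt N\,t^{-2}\big(e^{t-1}/t\big)^{2N}\prod_m\det(\mathbf I+t\mathbf L_m).$$

*If $\|\mathbf L\|\le C$, then $\ln J_{\mathbf L}$ is $O(1)$-Lipschitz in the Frobenius norm.*

*Proof:* Multiplying the rows of $\mathbf A$ by phases, we may assume that $\mathbf L$ is diagonal with entries $\ell_i$. Expanding in principal minors,

$$J_{\mathbf L}(\mathbf A)=\sum_{I:\,|I|\le2N}N^{-|I|}\det\big(\underline{\mathbf A}_I\underline{\mathbf A}_I^T\big)\prod_{i\in I}\ell_i,$$

where $I$ runs over sets of real rows.

Reveal the rows in $I$ one Eve at a time, and suppose the earlier rows span dimension $i$. A single new row multiplies the Gram determinant by its squared distance from that span, which has mean $(2N-i)/2$. A pair multiplies it by at most the product of two such squared distances. By Cauchy–Schwarz, that product has mean at most $(2N-i)(2N-i+2)/4$. So, with $n=2N+2$ and $k=|I|$,

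$$N^{-k}\,\mathbb E\det\big(\underline{\mathbf A}_I\underline{\mathbf A}_I^T\big)\le\frac{n!}{(n-k)!\,(2N)^k}\le t^k\,\frac{n!\,e^{2Nt}}{(2Nt)^n}.$$

The last step uses $(2Nt)^{n-k}/(n-k)!\le e^{2Nt}$. Summing over $I$ and applying Stirling's formula proves the bound.

For the second claim, put $\mathbf K=\mathbf L^{1/2}\underline{\mathbf A}/\sqrt N$. The gradient of $\ln J_{\mathbf L}$ in $\underline{\mathbf A}$ is $2\mathbf L^{1/2}\mathbf K(\mathbf I+\mathbf K^T\mathbf K)^{-1}/\sqrt N$. It has rank at most $2N$ and operator norm at most $\sqrt{\|\mathbf L\|/N}$. ∎

The second estimate is the classical bound on the spectral edge of a sample covariance matrix [19]. We prove the uniform version that we need.

**Lemma 5:** *Let $\mathbf D=\operatorname{Diag}(d_m)$ with $0\le d_m\le\eta<\eta'$. Let $\mathbf X$ have at most $N$ i.i.d. centered circular Gaussian columns with covariance $\preceq\mathbf D$. Then, uniformly over these choices,*

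$$\frac{\|\mathbf X\|^2}N\le\Theta+o(1),\qquad\Theta=\eta'+\frac1N\sum_m\frac{d_m}{1-d_m/\eta'}.$$

*Proof:* By eigenvalue monotonicity and unitary invariance, we may assume $N$ columns with covariance $\mathbf D$. Let $\mathbf X_{\mathbb R}$ be the real Gaussian analogue. With independent real standard Gaussian vectors $\mathbf z\in\mathbb R^N$ and $\mathbf z'\in\mathbb R^M$, the Sudakov–Fernique inequality [16] gives

$$\mathbb E\|\mathbf X_{\mathbb R}\|\le\mathbb E\max_{\|\mathbf v\|=1}\Big(\|\mathbf D^{1/2}\mathbf v\|\,\|\mathbf z\|+\mathbf z'^T\mathbf D^{1/2}\mathbf v\Big).$$

Split $1=\mathbf v^T\mathbf D\mathbf v/\eta'+\mathbf v^T(\mathbf I-\mathbf D/\eta')\mathbf v$ and apply Cauchy–Schwarz. The maximum is at most

$$\Big(\eta'\|\mathbf z\|^2+\sum_m\frac{d_mz_m'^2}{1-d_m/\eta'}\Big)^{1/2},$$

so $\mathbb E\|\mathbf X_{\mathbb R}\|\le\sqrt{N\Theta}$.

In Wick's formula, the complex pairings are a subset of the real ones, and all terms are nonnegative. Together with Gaussian concentration, this gives

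$$\mathbb E\|\mathbf X\|^{2k}\le\mathbb E\operatorname{Tr}(\mathbf X_{\mathbb R}^T\mathbf X_{\mathbb R})^k\le N\big(\sqrt{N\Theta}+C\sqrt k\big)^{2k}.$$

Take $k=\lfloor\sqrt N\rfloor$ and apply Markov's inequality. ∎

*Step 1: The exact density.* Write $\mathbf u=\mathbf A\mathbf w_0$ and $\mathbf y=y(\mathbf u)$, and put

$$q=\|\mathbf w_0\|^2,\qquad\omega=\mathbf u^H\mathbf y/N\ge0,\qquad v=\|\mathbf y\|^2/N.$$

We have $\|\mathbf w_0\|\le\tau\|\mathbf h\|\le(1+C\|\mathbf A\|^2/N)\|\mathbf w_0\|$. So w.h.p. $(q,\mathbf u)$ lies in

$$\Omega=\{1/C\le q\le C,\ \|\mathbf u\|^2\le CN\}.$$

All estimates below are uniform on $\Omega$.

Let $\mathbf L_m$ be the real Jacobian of $y$ at $u_m$, which exists almost surely. Given $\mathbf A$, the change of variables $\tau\mathbf h=T_{\mathbf A}(\mathbf w_0)$ shows that $\mathbf w_0$ has density

$$\big(N/\pi\tau^2\big)^N\exp\big(-N\|T_{\mathbf A}(\mathbf w_0)\|^2/\tau^2\big)\,J_{\mathbf L}(\mathbf A).$$

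Complete $\mathbf w_0/\sqrt q$ measurably to an orthonormal basis. In that basis,

$$\mathbf A=[\mathbf u/\sqrt q,\ \mathbf B],\qquad\|T_{\mathbf A}(\mathbf w_0)\|^2=\frac{(q+\omega)^2}q+\frac{\|\mathbf B^H\mathbf y\|^2}{N^2}.$$

The factor $\exp(-\|\mathbf B^H\mathbf y\|^2/N\tau^2)$ multiplies the standard Gaussian density of $\mathbf B$. The product is $(1+v/\tau^2)^{-(N-1)}$ times the density of $\boldsymbol\Gamma\tilde{\mathbf B}$, where $\tilde{\mathbf B}$ is standard Gaussian and

$$\boldsymbol\Gamma=\big(\mathbf I+\mathbf y\mathbf y^H/N\tau^2\big)^{-1/2}\preceq\mathbf I.$$

Put $J=J_{\mathbf L}([\mathbf u/\sqrt q,\boldsymbol\Gamma\tilde{\mathbf B}])$, and let $\tilde{\mathbb E}$ average over $\tilde{\mathbf B}$. Integrating out the direction of $\mathbf w_0$, we find that $(q,\mathbf u)$ has density

$$\frac{N^Nq^{N-1}}{(N-1)!\,\tau^{2N}}\ \varphi_q(\mathbf u)\ e^{-N(q+\omega)^2/(q\tau^2)}\Big(1+\frac v{\tau^2}\Big)^{-(N-1)}\tilde{\mathbb E}J,\tag{A1}$$

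where $\varphi_q$ is the $\mathcal{CN}(\mathbf 0,q\mathbf I)$ density. Given $(q,\mathbf u)$, the law of $\mathbf B$ is that of $\boldsymbol\Gamma\tilde{\mathbf B}$ reweighted by $J/\tilde{\mathbb E}J$.

By Lemma 4, $\ln J$ is $O(1)$-Lipschitz in $\tilde{\mathbf B}$. Gaussian concentration gives

$$\tilde{\mathbb E}J\le Ce^{\tilde{\mathbb E}\ln J},\qquad\tilde{\mathbb E}J^2\le C(\tilde{\mathbb E}J)^2.\tag{A2}$$

*Step 2: The leakage distribution.* The matrix $\mathbf I-\boldsymbol\Gamma$ has rank at most one. So $[\mathbf u/\sqrt q,\boldsymbol\Gamma\tilde{\mathbf B}]$ can be coupled to a standard Gaussian matrix at mean Frobenius distance $O(\sqrt N)$. By (A2), the Lipschitz property and Jensen's inequality, $\tilde{\mathbb E}J$ is at most $e^{C\sqrt N}$ times the bound in Lemma 4, for every $t>0$.

Choose $t$ to be $\sqrt{q/(\tau^2+v)}$, rounded up to a multiple of $1/N$. On $\Omega$ it takes $O(N)$ values, all in a compact subset of $(0,\infty)$. On each region where $t$ is constant, change variables to $\mathbf x=\mathbf u+t\,y(\mathbf u)$. The Jacobian is exactly $\prod_m\det(\mathbf I+t\mathbf L_m)$, and

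$$\varphi_q(\mathbf u)=\varphi_q(\mathbf x)\exp\big(N(2t\omega+t^2v)/q\big).$$

By (A1), the density of $(q,\mathbf x)$ contributed by that region is at most $e^{C\sqrt N+N\Psi}\varphi_q(\mathbf x)$, where

$$\Psi=1+\ln\frac q{\tau^2+v}-\frac{(q+\omega)^2}{q\tau^2}+2(t-1-\ln t)+\frac{2t\omega+t^2v}q.$$

Substituting $t^2(\tau^2+v)=q+O(1/N)$ gives

$$\Psi=-\frac{(q+\omega-t\tau^2)^2}{q\tau^2}+O(1/N).$$

Two conclusions follow. First, $q+\omega-t\tau^2\to0$. Second, any event that is exponentially unlikely for i.i.d. $\mathcal{CN}(0,1)$ variables has vanishing probability for the variables $x_m/\sqrt q$. In particular, their empirical law converges in $W_2$ to that of $\zeta\sim\mathcal{CN}(0,1)$.

Pass to a subsequence along which these convergences hold almost surely, and consider any limit point $(p'^2,\chi')$ of $(q,t)$. The map $(\mathrm{id}+ty)^{-1}$ is 1-Lipschitz, and its value at $x$ is $C|x|$-Lipschitz in $t$. So the empirical law of the $u_m$ tends in $W_2$ to that of

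$$u'=(\mathrm{id}+\chi'y)^{-1}(p'\zeta).$$

Put $y'=y(u')$. Define $\langle f,g\rangle=\beta\operatorname{Re}\mathbb E[\bar fg]$ and $n(f)=(\tau^2+\langle f,f\rangle)^{1/2}$. The limiting relations are $\chi'=p'/n(y')$ and $p'^2+\langle u',y'\rangle=\chi'\tau^2$. They can be rewritten as

$$u'=p'\big(\zeta-\nabla n(y')\big),\qquad p'+\langle\zeta,y'\rangle=n(y').\tag{A3}$$

By (5a), (5b) and (5d), one solution of (A3) is $p'=p$ and $u'=U\zeta/|\zeta|$, with $\xi=|\zeta|$. It has $\chi'=\chi$.

This solution is unique. For two solutions with $p_1,p_2>0$, monotonicity of $y$ and convexity of $n$ give

$$0\le\langle u_1-u_2,y_1-y_2\rangle\le(p_1-p_2)\big[\langle\zeta,y_1-y_2\rangle-n(y_1)+n(y_2)\big]=-(p_1-p_2)^2.$$

Since $n$ is strictly convex, the middle inequality is strict unless $y_1=y_2$. So the two solutions coincide.

Hence $q\to p^2$, $t\to\chi$, and the empirical law of the $|u_m|$ converges as claimed. Also $\mathbf h^H\mathbf w_0=(q+\omega)/\tau\to\chi\tau=\sqrt{\gamma_b}$.

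*Step 3: Absence of outliers.* Put $\mathbf D=\operatorname{Diag}(\nu(|u_m|))$, so that $\|\boldsymbol\Pi\mathbf S\boldsymbol\Pi\|=\|\mathbf D^{1/2}\mathbf B\|^2/N$. Given $(q,\mathbf u)$, the columns of $\mathbf D^{1/2}\boldsymbol\Gamma\tilde{\mathbf B}$ have covariance $\preceq\mathbf D$, so Lemma 5 applies to them.

By (A2) and Cauchy–Schwarz, reweighting by $J/\tilde{\mathbb E}J$ turns an event of probability $\varepsilon$ into one of probability at most $C\sqrt\varepsilon$. The conclusion of Lemma 5 therefore also holds for $\mathbf D^{1/2}\mathbf B$. By Step 2, for every $\eta'>\eta$,

$$\|\boldsymbol\Pi\mathbf S\boldsymbol\Pi\|\le\eta'+\beta\,\mathbb E\frac{\nu(U)}{1-\nu(U)/\eta'}+o(1)\le\eta'+\frac{\eta\beta\,\mathbb E[V(U)-r]}r+o(1).$$

Letting $\eta'\downarrow\eta$ and using (5c) proves (10). ∎

### C. Proof of Lemma 3

The program is strictly feasible. By duality, its value is

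$$\max\Big\{\frac1N\sum_md_mV_m^2:\ \mathbf d\ge\mathbf 0,\ \|\mathbf S_{\mathbf d}\|\le1\Big\},\qquad\mathbf S_{\mathbf d}=\frac1N\mathbf B^H\operatorname{Diag}(\mathbf d)\mathbf B.\tag{A4}$$

W.h.p. $\min_m\|\mathbf b_m\|^2\ge N/2$, and then every feasible $\mathbf d$ lies in $[0,2]^M$.

We claim that, for each fixed $k$,

$$\sup_{\mathbf d\in[0,2]^M}\Bigg|\frac1N\operatorname{Tr}\mathbf S_{\mathbf d}^k-\sum_{\pi\in NC(k)}\ \prod_{I\in\pi}\Big(\frac1N\sum_md_m^{|I|}\Big)\Bigg|\to0,\tag{A5}$$

where $NC(k)$ is the set of noncrossing partitions of $\{1,\dots,k\}$.

With the trace replaced by its expectation, this is Wick's formula for compound Wishart matrices [20], whose error is uniform for bounded weights. On the convex set $\{\|\mathbf B\|\le C\sqrt N\}$, the normalized trace is $O(1/N)$-Lipschitz in $\mathbf B$ in the Frobenius norm. Composing it with the projection onto that set changes its mean by $o(1)$, uniformly in $\mathbf d$. The composed function deviates from its mean by $\epsilon$ with probability at most $2e^{-\epsilon^2N^2/C}$. On the same set, both terms in (A5) are $O(1)$-Lipschitz in $\mathbf d$ in the maximum norm. A union bound over a net of size $e^{O(N)}$ proves (A5).

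Pass to a subsequence along which (A5), for all $k$, and the convergence of the $V_m$ hold almost surely. Take maximizers of (A4). Along a further subsequence, the empirical law of $(d_m,V_m)$ converges to that of a pair $(d,V)$. The value of (A4) then tends to $\beta\,\mathbb E[dV^2]$, by uniform integrability. By (A5) and $\|\mathbf S_{\mathbf d}\|\le1$,

$$\mu_k:=\sum_{\pi\in NC(k)}\prod_{I\in\pi}\beta\,\mathbb Ed^{|I|}\le1\qquad\text{for all }k.$$

The series $G(x)=1+\sum_{k\ge1}\mu_kx^k$ satisfies the free moment–cumulant identity [20]

$$G(x)=1+\sum_{i\ge1}\beta\,\mathbb E[d^i]\,(xG(x))^i.$$

All coefficients are nonnegative and $G(x)<\infty$ for $0<x<1$, so the identity holds numerically there. With $t=xG(x)$, it shows that $td<1$ a.s. and

$$\frac1x=\frac1t+\beta\,\mathbb E\frac d{1-td}.$$

Since $V\le r+(V-r)_+$, Cauchy–Schwarz gives

$$dV^2\le\frac{d\,r^2}{1-td}+\frac{(V-r)_+^2}t.$$

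Taking expectations and using the hypothesis, $\beta\,\mathbb E[dV^2]\le r^2/x$. Let $x\uparrow1$. ∎

### D. Proof of Proposition 2

Start from the design (11) with small $\epsilon$. Draw $\mathbf z_1,\dots,\mathbf z_k$ independently from $\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma)$, and put $\boldsymbol\Sigma_k=(1+\epsilon)k^{-1}\sum_i\mathbf z_i\mathbf z_i^H$. Let $I$ be the set of Eves with $\mathbf a_m\boldsymbol\Sigma_k\mathbf a_m^H<\mathbf a_m\boldsymbol\Sigma\mathbf a_m^H$.

By Chebyshev's inequality, each Eve belongs to $I$ with probability at most $\delta_k=(1+\epsilon)^2/(k\epsilon^2)$. Likewise, $\operatorname{Tr}\boldsymbol\Sigma_k$ leaves $[\operatorname{Tr}\boldsymbol\Sigma,(1+2\epsilon)\operatorname{Tr}\boldsymbol\Sigma]$ with probability at most $\delta_k$. For large $k$, Markov's inequality therefore gives a draw whose trace lies in this interval and for which

$$|I|\le4\delta_kM,\qquad\sum_{m\in I}\mathbf a_m\boldsymbol\Sigma\mathbf a_m^H\le4\delta_k\|\mathbf A\|^2\operatorname{Tr}\boldsymbol\Sigma.$$

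Restrict $\mathbf A$ to $\mathbf h^\perp$. For a small constant $\delta_0=\delta_0(\beta)$, w.h.p. every submatrix with at most $\delta_0N$ rows has smallest singular value at least $\sqrt N/2$. This is the restricted isometry property [16].

So, for large $k$, there is $\mathbf z\perp\mathbf h$ with $|\mathbf a_m\mathbf z|^2=\mathbf a_m\boldsymbol\Sigma\mathbf a_m^H$ for all $m\in I$ and $\|\mathbf z\|^2\le C\delta_k$. Replacing $\boldsymbol\Sigma$ by $\boldsymbol\Sigma_k+\mathbf z\mathbf z^H$ preserves (2c). It also preserves (2b), which holds with a fixed margin. Choose $\epsilon$ small, then $k$ large, and take $K=k+1$. ∎

### E. Proof of Proposition 3

Put $L=\ln(M/N)$, $\hat{\mathbf h}=\mathbf h/\|\mathbf h\|$, $\alpha_m=\mathbf a_m\hat{\mathbf h}$ and $\mathbf Q=\mathbf I-\hat{\mathbf h}\hat{\mathbf h}^H$. The $\alpha_m$ are i.i.d. $\mathcal{CN}(0,1)$. They are independent of the restriction of $\mathbf A$ to $\mathbf h^\perp$, which is standard Gaussian.

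*Upper bound.* Let $\mathbf w=\sqrt{(1+\epsilon)\gamma_b}\,\hat{\mathbf h}$ and $I=\{m:|\alpha_m|^2>L+1\}$. Both $|I|$ and $\sum_{m\in I}(|\alpha_m|^2-L-1)$ are $(1/e+o(1))N$. The rows in $I$, restricted to $\mathbf h^\perp$, thus have smallest singular value of order $\sqrt N$. So there is $\mathbf z\perp\mathbf h$ with $\|\mathbf z\|=O(1)$ and

$$\gamma_e|\mathbf a_m\mathbf z|^2=\|\mathbf w\|^2(|\alpha_m|^2-L-1),\qquad m\in I.$$

Take

$$\boldsymbol\Sigma=\frac{(1+\epsilon)\|\mathbf w\|^2(L+1+\kappa)}{\gamma_e(1+\kappa)}\cdot\frac{\mathbf Q}{N-1}+\mathbf z\mathbf z^H.$$

Since $\ln M=o(N)$, w.h.p. $\mathbf a_m\mathbf Q\mathbf a_m^H\ge(N-1)/(1+\epsilon)$ for all $m$, and (2c) follows. Constraint (2b) holds w.h.p. because $\operatorname{Tr}\boldsymbol\Sigma=o(N)$. Letting $\epsilon\to0$ gives the upper bound.

*Lower bound.* Now let $I=\{m:|\alpha_m|^2>L-\ln L\}$, so that $|I|=(1+o(1))NL$. Put $\mathbf G=|I|^{-1}\sum_{m\in I}\mathbf a_m^H\mathbf a_m$. Relative to $\hat{\mathbf h}$ and $\mathbf h^\perp$, its diagonal blocks are $(1+o(1))L$ and $\mathbf I+o(1)$, the latter in operator norm. Its off-diagonal block has norm $O(1)$. Hence $\mathbf G$ lies between $(1-o(1))$ and $(1+o(1))$ times $L\hat{\mathbf h}\hat{\mathbf h}^H+\mathbf Q$ in the semidefinite order.

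Averaging (2c) over $I$ gives

$$(1-o(1))\,L\,|\hat{\mathbf h}^H\mathbf w|^2\le\gamma_e\big(L\,\hat{\mathbf h}^H\boldsymbol\Sigma\hat{\mathbf h}+(1+\kappa)\operatorname{Tr}\boldsymbol\Sigma+s\big).$$

For designs of power $O(L)$, (2b) gives

$$|\hat{\mathbf h}^H\mathbf w|^2\ge\gamma_b\big(1+\hat{\mathbf h}^H\boldsymbol\Sigma\hat{\mathbf h}\big)-o(1).$$

Because $\gamma_b>\gamma_e$, the terms in $\hat{\mathbf h}^H\boldsymbol\Sigma\hat{\mathbf h}$ can be discarded after combining the two inequalities. This leaves $\operatorname{Tr}\boldsymbol\Sigma\ge(1-o(1))\,\gamma_bL/(\gamma_e(1+\kappa))$. ∎
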